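\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Stationary}{{\sf Stationary}}
\newcommand{\Kemeny}{{\sf Kemeny}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{example}[proposition]{Example}

\begin{document}

\begin{frontmatter}

\title{Approximating Kemeny's constant and the stationary distribution
in almost linear time,\\ whatever the mixing time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kemeny's constant is defined for every irreducible Markov chain, but the
known ways of approximating it in nearly linear time need the chain to be
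reversible or well conditioned. Already on unweighted directed graphs,
mixing times can be exponentially large and stationary probabilities
exponentially small. We remove the restriction. For any irreducible chain
with $n$ states and $m$ transitions, and any fixed $c$, a randomized
algorithm computes every stationary probability to relative error $n^{-c}$
in $m\,2^{O(\sqrt{\log n})}$ arithmetic operations. This bound does not
depend on the mixing time or on the sizes of the transition probabilities.
It also holds for the mean first passage times to a given state and, more
generally, for the entrywise solution of any nonsingular diagonally
dominant M-matrix system with nonnegative right-hand side. Kemeny's
constant is obtained to relative error $\epsilon\ge n^{-c}$ in
$\epsilon^{-2}m\,2^{O(\sqrt{\log n})}$ operations. The proof combines a
sparse set of shortcuts, which predicts where a directed random walk can
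go, with an aggregation scheme that removes all deep traps in
$O(\log^2 n)$ rounds.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Choose a state of an irreducible Markov chain according to its stationary
distribution. The mean time that the chain needs to reach this state does
not depend on where it starts, and is called Kemeny's constant
\cite{KeSn60}. It combines the two basic quantities attached to a chain,
its stationary probabilities and its mean first passage times. In this
paper we study the cost of approximating all three for a chain with $n$
states and $m$ transitions.

For the random walk on an undirected network, the stationary distribution
is proportional to the degrees, and fast algorithms for Kemeny's constant
are available. Xu {\it et al.} \cite{XSZKZ20} combined trace estimation
with Laplacian solvers to get a cost that is nearly linear in $m$. Abiad,
Carmona, Encinas, Jim\'enez and Samperio \cite{ACEJS} used spectral
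sparsification to get the cost $O(n^2\log^{1+o(1)}n)$ at fixed accuracy.
They stress that their bound is independent of the structure of the
network, whereas the cost of Monte Carlo methods grows as the spectral gap
closes. Our starting point is the question of whether a guarantee of this
kind holds in the generality in which Kemeny's constant is defined.

Without reversibility, the known methods are either slow or sensitive to
the structure of the chain. The elimination algorithm of Grassmann, Taksar
and Heyman \cite{GTH85} gives every stationary probability with small
relative error \cite{OC93}, in $O(n^3)$ operations. In exact arithmetic,
Krylov methods solve one linear system in $O(mn)$ operations \cite{Wi86}.
Bini {\it et al.} \cite{BDKM24} compute Kemeny's constant by divide and
conquer on stochastic complements. Xia and Zhang \cite{XZ24} estimate it
on directed graphs by simulating walks, whose length grows with the mixing
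or hitting times. The directed Laplacian solvers of Cohen {\it et al.}
\cite{C16,C17,C18} run in time nearly linear in $m$, multiplied by a power
of the logarithm of a condition number. This logarithm can be of order $n$
even for unweighted directed graphs of out-degree two
(Example~\ref{ex:slow}), and the resulting bounds are then at least
quadratic.

The closest earlier work concerns solutions with small relative error in
every entry. Ghadiri, Nguyen and Yang \cite{GNY26} introduced a method,
called threshold decay, that finds the entries of a solution in decreasing
order of magnitude. Farfan, Ghadiri and Yang \cite{FGY25} combined it with
low-diameter covers to solve \emph{symmetric} diagonally dominant M-matrix
systems with polynomially bounded integer entries in almost linear time.
Their covers use the symmetry of the matrix. Moreover, such systems have
polynomial condition number, so exponentially deep traps do not occur.

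Our main result is Theorem~\ref{thm:stationary}. For every irreducible
chain and every fixed $c$, a randomized algorithm computes all stationary
probabilities to relative error $n^{-c}$ in
\[
m\,2^{O(\sqrt{\log n})}=m^{1+o(1)}
\]
arithmetic operations. No parameter of the chain other than $n$ and $m$
appears. Corollary~\ref{cor:solve} gives the same bound for the entrywise
solution of nonsingular diagonally dominant M-matrix systems with
nonnegative right-hand side, with no assumption of symmetry or of bounded
entries. This covers absorption probabilities and the mean first passage
times to a given state. Theorem~\ref{thm:kemeny} then gives Kemeny's
constant to relative error $\epsilon\ge n^{-c}$ in
$\epsilon^{-2}m^{1+o(1)}$ operations. To our knowledge, no subquadratic
bound valid for all sparse chains was known for any of these problems.

There are two obstacles, and each has its own section. The first is that
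some states are reached with exponentially small probability. In
Section~\ref{sec:shortcuts} we handle it for chains that are absorbed in
polynomial time. The new tool is a directed graph of almost linear size
whose arcs are likely moves of the chain, and in which every likely move
is realized by a path of $n^{o(1)}$ arcs
(Proposition~\ref{prop:shortcuts}). The second obstacle is that some sets
of states hold the chain for an exponentially long time. In
Section~\ref{sec:aggregation} we contract these traps in $O(\log^2n)$
rounds, and show that each round only needs chains of the kind treated in
Section~\ref{sec:shortcuts} (Proposition~\ref{prop:round}).

\section{Preliminaries}\label{sec:prelim}

A \emph{rate matrix} on a finite set $V$ is a nonnegative matrix $w$ with
zero diagonal. Its \emph{arcs} are the pairs $(i,j)$ with $w(i,j)>0$, and
it is \emph{irreducible} if they form a strongly connected graph. Its
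\emph{Laplacian} is $L=\diag(w\one)-w$. If $w$ is irreducible, its
\emph{stationary distribution} is the unique probability vector $\pi$ with
$\pi^\top L=0$. We regard a transition matrix $P$ as the rate matrix given
by its off-diagonal entries, so that $L=I-P$. For a matrix $A$ we write
$A_W$ for the principal submatrix on $W$, and
$A(u,B)=\sum_{v\in B}A(u,v)$.

For a nonempty set $Z\subseteq V$, the \emph{Green matrix} is
$G_Z=(L_{V\setminus Z})^{-1}$. For a transition matrix, $G_Z(i,j)$ is the
expected number of visits to $j$ before reaching $Z$, starting from $i$.
Thus $\|G_Z\|_\infty$, the largest row sum, is the largest mean time to
reach $Z$. It is taken to be $0$ if $Z=V$.

Let $t_{ij}$ be the mean first passage time from $i$ to $j$, with
$t_{ii}=0$. As in \cite{ACEJS}, Kemeny's constant is normalized as
$K=\sum_j\pi_jt_{ij}$, for any $i$. The identity
$G_{\{z\}}(j,j)=\pi_j(t_{jz}+t_{zj})$ holds for every irreducible chain
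\cite[Chapter~2]{AF}. Put $\alpha_z=\sum_j\pi_jt_{jz}$. Summing over $j$
gives the first of the relations
\begin{equation}\label{eq:kemeny}
K=\tr G_{\{z\}}-\alpha_z,\qquad \sum_z\pi_z\alpha_z=K,
\end{equation}
and the second follows by exchanging the two sums.

\begin{example}\label{ex:slow}{\rm
Take the $n=2k$ states $(i,\sigma)$, with $1\le i\le k$ and $\sigma=\pm$.
From $(i,\sigma)$ move with equal probabilities to $(1,\sigma)$ or to
$(i+1,\sigma)$, where $(k+1,\sigma)$ means $(1,-\sigma)$. Then
$\pi_{(i,\sigma)}$ is proportional to $2^{-i}$, so $\pi_{(1,-)}>1/4$. The
mean passage time from $(1,+)$ to $(1,-)$ is $2^{k+1}-2$. Hence both $K$
and $1/\min_i\pi_i$ are exponential in $n$.
}\end{example}

For nonnegative numbers, vectors or matrices, $a\approx_\delta b$ means
that $e^{-\delta}b\le a\le e^{\delta}b$ in every entry. In particular, $a$
and $b$ have the same zeros. The following fact is well known; see
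\cite{OC93}.

\begin{lemma}\label{lem:perturb}
Let $w'\approx_\delta w$ be irreducible rate matrices on at most $n$
states. Then $\pi'\approx_{2n\delta}\pi$, and $G'_Z\approx_{2n\delta}G_Z$
for every nonempty $Z$.
\end{lemma}

\begin{proof}
By the all minors matrix tree theorem \cite{Ch82}, each entry of $\pi$ or
of $G_Z$ is a quotient of two polynomials in the rates, both with
nonnegative coefficients and degree at most $n$.
\end{proof}

Throughout, $n$ is the number of states of the input and $m\ge n$ bounds
its number of arcs. The auxiliary matrices below may be smaller, but $n$
keeps this meaning. We assume that $n$ exceeds a suitable constant. We
count arithmetic operations, square roots, comparisons and random draws at
unit cost. An event holds \emph{with high probability} if it fails with
probability at most $n^{-C}$, where the constant $C$ can be prescribed.
Implicit constants may depend on $C$ and on the fixed exponents denoted by
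$c$.

A \emph{substochastic} matrix is a nonnegative matrix with row sums at
most $1$. The only fast linear solver that we use is the following one. It
is the case of polynomial condition number of the M-matrix solver of
Ahmadinejad {\it et al.} \cite{AJSS19}, which builds on \cite{C16,C18}.

\begin{theorem}[\cite{AJSS19,C16,C18}]\label{thm:solver}
Fix $c$. Let $Q$ be substochastic, of order $k\le n$, with $s$ nonzero
entries and $\|(I-Q)^{-1}\|_\infty\le n^c$. Let $A$ be $Q$ or $Q^\top$.
Given $b$, one can compute with high probability a vector $y$ such that
\[
\|y-(I-A)^{-1}b\|_\infty\le n^{-c}\|b\|_\infty
\]
in $O\big((k+s)\log^{O(1)}n\big)$ operations.
\end{theorem}

The failure probability can be made polynomially small in $n$ even when
$k$ is small, by checking the residual and repeating. We make polynomially
many calls to this solver, and we assume in the proofs that all of them
succeed.

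\section{Shortcuts and rapidly absorbed chains}\label{sec:shortcuts}

Theorem~\ref{thm:solver} only determines the entries of a solution that
are within a polynomial factor of the largest one. We could fix these
entries and solve again for the others, but this may take $n$ rounds. To
make a round cheap, we must know in advance a small set that contains the
next entries to be found. Distance in the graph of the chain does not give
such a set: on a directed path, a very distant state is reached with
probability one. In this section we add arcs so that distance does give
it.

Let $U$ be a set of at most $n$ states, and let $N=2^\ell$ be a power of
two with $n\le N\le n^{O(1)}$. We first show how to sample from all rows
of a matrix at once, using only products with vectors. This is a variant
of precision sampling \cite{AKO11}.

\begin{lemma}\label{lem:sample}
Let $T$ be a substochastic matrix on $U$, and let $2/N\le\eta\le1$.
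Suppose that $Ty$ can be computed with error at most $1$ in each entry
whenever $0\le y\le N^3\one$. With $O(\ell^4/\eta)$ such products and
$O(n\ell^4/\eta)$ further operations, one can choose $O(n\ell^3/\eta)$
arcs with the following properties.
\begin{itemize}
\item[(a)] Every chosen arc $(u,v)$ satisfies $T(u,v)\ge N^{-3}$.
\item[(b)] For any $u\in U$ and $B\subseteq U$ fixed in advance with
$T(u,B)\ge\eta$, with high probability some chosen arc goes from $u$ into
$B$.
\end{itemize}
\end{lemma}

\begin{proof}
Label the states by distinct strings of $\ell$ bits. We describe one
trial. Independently for each state $v$, put $y_v=2^{\min\{g_v,3\ell\}}$,
where $\Pr[g_v=j]=2^{-j-1}$ for $j\ge0$. Then $\mathbb{E}y_v\le2\ell$, and
$\Pr[y_v\ge a]\ge1/(2a)$ for $1\le a\le N^3$. With $2\ell$ products we
obtain approximations $\tilde s_{j,b}(u)$, with error at most $1$, of
\[
s_{j,b}(u)=\sum_{v:\,v_j=b}T(u,v)y_v,
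\qquad 1\le j\le\ell,\quad b\in\{0,1\}.
\]
We choose the arc $(u,v)$ if the string $v$ satisfies, for every $j$,
\[
\tilde s_{j,v_j}(u)\ge7\ell^2
\qquad\text{and}\qquad
\tilde s_{j,1-v_j}(u)\le5\ell .
\]
For each $u$ there is at most one such string, and it is read off bit by
bit.

Suppose that $(u,v)$ is chosen. Every other state differs from $v$ in some
bit, so $\sum_{v'\ne v}T(u,v')y_{v'}\le\ell(5\ell+1)$. The sum over all
states is at least $7\ell^2-1$. Hence $v$ is a state and $T(u,v)y_v\ge1$,
which proves (a).

Conversely, $(u,v)$ is chosen whenever
\[
T(u,v)y_v\ge8\ell^2
\qquad\text{and}\qquad
\sum_{v'\ne v}T(u,v')y_{v'}\le4\ell .
\]
These two conditions are independent. If $T(u,v)\ge N^{-2}$, the first has
probability at least $T(u,v)/(16\ell^2)$. The second has probability at
least $1/2$, by Markov's inequality. The resulting events are disjoint for
distinct $v$, and the entries below $N^{-2}$ contribute at most
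$1/N\le\eta/2$ to $T(u,B)$. So one trial gives an arc from $u$ into $B$
with probability at least $\eta/(64\ell^2)$. Making $O(\ell^3/\eta)$
independent trials proves (b).
\end{proof}

We apply the lemma to the position of the chain after a random time, at
each of $O(\ell)$ time scales. The samples only detect events of
probability $\eta=n^{-o(1)}$. The next result shows that short paths of
samples nevertheless reach every state that is visited with polynomially
small probability.

\begin{proposition}\label{prop:shortcuts}
Let $Q$ be a substochastic matrix on $U$ with at most $m$ nonzero entries,
and suppose that $G=(I-Q)^{-1}$ satisfies $\|G\|_\infty\le N$. Put
$h=\lceil\sqrt\ell\,\rceil$ and $R=25\ell\,4^{4h}$. In
$m\,2^{O(\sqrt\ell)}$ operations one can construct a directed graph $H$ on
$U$ such that, with high probability:
\begin{itemize}
\item[(a)] every arc $(u,v)$ of $H$ satisfies $G(u,v)\ge N^{-5}$;
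\item[(b)] whenever $G(u,v)\ge N^{-1}$, there is a path from $u$ to $v$ in
$H$ with at most $R$ arcs.
\end{itemize}
\end{proposition}

\begin{proof}
Obtain $\bar Q$ from $Q$ by deleting the entries smaller than $N^{-5}$,
and let $\bar G=(I-\bar Q)^{-1}\le G$. Since
$G-\bar G=G(Q-\bar Q)\bar G$, we have $\|G-\bar G\|_\infty\le N^{-2}$. For
$0\le i\le4\ell$ put $\theta_i=2^{-i}$ and
\[
T_i=\sum_{k\ge1}\theta_i(1-\theta_i)^{k-1}\bar Q^{\,k}
=\theta_i\big(I-(1-\theta_i)\bar Q\big)^{-1}\bar Q .
\]
These matrices are substochastic, $T_0=\bar Q$, and $T_i\le G$. A sum of a
geometric number of independent geometric variables is geometric, so
\begin{equation}\label{eq:doubling}
T_{i+1}=\sum_{k\ge1}2^{-k}T_i^{\,k}.
\end{equation}
Theorem~\ref{thm:solver} provides the products with $T_i$ required in
Lemma~\ref{lem:sample}. Let $H$ consist of the arcs of $\bar Q$, together
with the arcs given by that lemma for each $T_i$, with $\eta=12^{-h}$. The
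cost bound and (a) follow.

To prove (b), fix $v$. Define sets $B_0\subseteq B_1\subseteq\cdots$ by
$B_0=\{v\}$ and
\[
B_{j+1}=B_j\cup\{u:\bar Q(u,B_j)>0\}
\cup\{u:T_i(u,B_j)\ge\eta\text{ for some }i\}.
\]
These sets do not depend on the samples. By Lemma~\ref{lem:sample}(b) and
a union bound over the pairs $(u,v)$, with high probability each
$u\in B_{j+1}\setminus B_j$ has an arc of $H$ into $B_j$. It therefore
suffices to show that $G(u,v)\ge N^{-1}$ implies $u\in B_R$.

Let $\varphi(u)$ be the least $j<R$ with $u\in B_j$, and let
$\varphi(u)=R$ if there is none. Write
$D(u,u')=\varphi(u)-\varphi(u')$. If $\varphi(u)=j\ge2$, then
$u\notin B_{j-1}$, and $D(u,u')\ge2$ holds exactly when $u'\in B_{j-2}$.
Hence, for all $u$ and $i$,
\begin{equation}\label{eq:drop}
D(u,u')\le1\ \text{ if }\ \bar Q(u,u')>0,
\qquad
\sum_{u':\,D(u,u')\ge2}T_i(u,u')<\eta .
\end{equation}
Consider the exponential moments
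\[
\mu_i(\beta)=\max_u\sum_{u'}T_i(u,u')e^{\beta D(u,u')},
\qquad\text{and put}\qquad
\beta_i=\frac15\Big(1-\frac1h\Big)^{i}.
\]
We claim that $\mu_i(\beta_i)\le3/2$ for $0\le i\le4\ell$. For $i=0$,
\eqref{eq:drop} gives $\mu_0(\beta_0)\le e^{1/5}<5/4$. Assume the claim
for some $i<4\ell$. The number $\mu_i(\beta)$ is the $\infty$-norm of the
conjugate of $T_i$ by $\diag(e^{\beta\varphi})$. This norm is
submultiplicative, so \eqref{eq:doubling} gives
\[
\mu_{i+1}(\beta_i)\le\sum_{k\ge1}(3/4)^k=3 .
\]
Now split the sum that defines $\mu_{i+1}(\beta_{i+1})$. The terms with
$D\le1$ contribute at most $e^{1/5}<5/4$. By H\"older's inequality and
\eqref{eq:drop}, the terms with $D\ge2$ contribute at most
\[
\eta^{1/h}\,\mu_{i+1}(\beta_i)^{1-1/h}\le\frac{3}{12}=\frac14 .
\]
This proves the claim.

Finally, let $u\ne v$ satisfy $G(u,v)\ge N^{-1}$, and write
$\theta=\theta_{4\ell}=N^{-4}$. Since $1-(1-\theta)^{k-1}\le k\theta$,
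\[
\bar G(u,v)-\theta^{-1}T_{4\ell}(u,v)
\le\theta\sum_{k\ge1}k\,\bar Q^{\,k}(u,v)
\le\theta\,\|\bar G^2\|_\infty\le N^{-2}.
\]
Thus $T_{4\ell}(u,v)\ge N^{-4}(N^{-1}-2N^{-2})\ge N^{-6}$. As
$\varphi(v)=0$, the claim gives
$e^{\beta_{4\ell}\varphi(u)}\le\frac32N^6$. Moreover
$\beta_{4\ell}\ge4^{-4h}/5$, because $(1-1/h)^h\ge1/4$ and $\ell\le h^2$.
Therefore
\[
\varphi(u)\le5\cdot4^{4h}\ln\big(\tfrac32N^6\big)<R,
\]
and so $u\in B_R$.
\end{proof}

We now run the threshold decay method of \cite{GNY26,FGY25}, with the
graph $H$ in the role that low-diameter covers play in \cite{FGY25}.

\begin{theorem}\label{thm:rapid}
Fix $c\ge1$. Let $Q$ be a substochastic matrix on $U$ with at most $m$
nonzero entries and $\|(I-Q)^{-1}\|_\infty\le n^c$. Let $A$ be $Q$ or
$Q^\top$, and let $b\ge0$. With high probability, one can compute
$\tilde x\approx_{n^{-c}}(I-A)^{-1}b$ in $m\,2^{O(\sqrt{\log n})}$
operations.
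\end{theorem}

\begin{proof}
Let $N$ be the least power of two with $N\ge n^c$. Put
$\Gamma=(I-A)^{-1}$ and $x=\Gamma b$. The entries of $\Gamma$ are at most
$N$, and its row sums are at most $N^2$. Apply
Proposition~\ref{prop:shortcuts} with $N^8$ in place of $N$, and reverse
all arcs if $A=Q^\top$. We get a graph $H$ and a number
$R=2^{O(\sqrt{\log n})}$. Every arc $(u,v)$ has $\Gamma(u,v)\ge N^{-40}$,
and there is a path of at most $R$ arcs from $u$ to $v$ whenever
$\Gamma(u,v)\ge N^{-8}$.

Splitting the walks counted by $\Gamma=\sum_kA^k$ at their first visit to
$v$ gives $\Gamma(u,v')\Gamma(v,v)\ge\Gamma(u,v)\Gamma(v,v')$ for all
$v'$. Multiplying by $b_{v'}$ and summing, we obtain
\begin{equation}\label{eq:harnack}
x_u\ge N^{-41}x_v\qquad\text{for every arc $(u,v)$ of $H$}.
\end{equation}

The algorithm keeps a set $S$ of \emph{settled} states, whose values
$\til	ilde x_v$ are final, and a set $X$ of \emph{marked} states. Both start
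empty and only grow. For $u\notin S$ it keeps
$d_u=b_u+\sum_{v\in S}A(u,v)\tilde x_v$. While $S\ne U$, it performs the
following round.
\begin{enumerate}
\item Let $\tau=\max_{u\notin S}d_u$. If $\tau=0$, set $\tilde x=0$
outside $S$ and stop.
\item Mark every $u\notin S$ with $d_u\ge N^{-8}\tau$.
\item Let $W$ be the set of unsettled states from which $H$ has a path of
at most $R$ arcs to $X$.
\item By Theorem~\ref{thm:solver}, compute $\tilde y$ within $N^{-4}\tau$
of $y=(I-A_W)^{-1}d_W$ in each entry.
\item Settle every $u\in W$ with $\tilde y_u\ge\tau/4$, putting
$\tilde x_u=\tilde y_u$.
\end{enumerate}

\emph{Accuracy.} At the start of a round, let
$z=(I-A_{U\setminus S})^{-1}d$, and let $W'=U\setminus(S\cup W)$. Note
that $z\ge d$, and that the inverse of a principal submatrix of $I-A$ is
bounded entrywise by $\Gamma$. Take $u\in W'$ and $v\notin S$. If $v$ is
marked, then $\Gamma(u,v)<N^{-8}$. Otherwise $d_v<N^{-8}\tau$. Hence
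\[
z_u\le\sum_{v\notin S}\Gamma(u,v)d_v\le N^{-6}\tau
\qquad(u\in W').
\]
On $W$ we have $z_W-y=(I-A_W)^{-1}A_{W,W'}\,z_{W'}$. The matrix on the
right is bounded entrywise by the corresponding block of
$\Gamma A\le\Gamma$, so
\[
|\tilde y_u-z_u|\le2N^{-4}\tau\qquad(u\in W).
\]
Consequently, every newly settled state has
$\tilde x_u\approx_{N^{-3}}z_u$, and every state that remains unsettled
has $z_u\le\tau/3$. In particular, a state with $d_u=\tau$ is settled, so
there are at most $n$ rounds.

Let $\hat x$ be the vector equal to $\tilde x$ on $S$ and to $z$ outside
$S$. Initially $\hat x=x$, and at the end $\hat x=\tilde x$. On the states
that remain unsettled after a round, the old and the new $\hat x$ are
given by the same nonnegative linear function of $b$ and of the other
entries of $\hat x$. So each round changes each entry of $\hat x$ by a
factor of at most $e^{N^{-3}}$. It follows that $\hat x\approx_{N^{-2}}x$
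at all times, which gives the stated accuracy. It also follows that the
next value of $\tau$ is at most $e^{N^{-3}}\tau/3\le\tau/2$.

\emph{Cost.} Suppose that $u\in W$ in a round with threshold $\tau$. Then
$x_u\le2z_u\le2N^2\tau$. Also, $u$ has a path of at most $R$ arcs to a
state $v$ that was marked when the threshold was at least $\tau$. At that
time $\hat x_v\ge d_v\ge N^{-8}\tau$, so $x_v\ge N^{-9}\tau$. By
\eqref{eq:harnack},
\[
N^{-41R-9}\tau\le x_u\le2N^2\tau .
\]
Since $\tau$ at least halves in each round, $u$ belongs to $W$ in only
$O(R\log n)$ rounds. Step~4 only reads the rows of $A$ indexed by $W$, so
its total cost is $mR\log^{O(1)}n$.

The numbers $d_u$ undergo at most $m$ updates and are kept in heaps. The
distances to $X$, truncated at $R+1$, can only decrease. As in
\cite{ES81}, we scan the arcs entering a state whenever its distance
decreases, which costs $O(R)$ per arc of $H$ in total. This maintains $W$
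within the stated bound.
\end{proof}

\section{Approximating Kemeny's constant via aggregation}
\label{sec:aggregation}

A general chain need not reach any single state in polynomial time.
However, it does reach a large enough set $Z$ of \emph{roots}, for
instance $Z=V$. We shall remove roots in batches. A removed root may leave
a trap behind it, and we contract each such trap so that the remaining
roots are again reached in polynomial time.

Aggregation of nearly closed sets is a classical technique
\cite{FW,Me89}. The plan of treating many traps at once, whatever their
depths, is suggested by the parallel algorithms for minimum arborescences
of Lov\'asz \cite{Lo85} and of Fischer and Oshman \cite{FO19}.
Theorem~\ref{thm:rapid} takes the place of their shortest path
computations.

To contract a set, we need the ratios of its stationary probabilities. The
following lemma shows that any nearly balanced flow reveals these ratios
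along the arcs where it is large.

\begin{lemma}\label{lem:heavy}
Let $P$ be an irreducible transition matrix, and let $x\ge0$ satisfy
$\|x^\top P-x^\top\|_1\le\Delta$. If $x_aP(a,b)>\Delta$, then $x_a,x_b>0$
and
\[
\left|\frac{\pi_a/x_a}{\pi_b/x_b}-1\right|\le\frac{\Delta}{x_aP(a,b)} .
\]
\end{lemma}

\begin{proof}
Clearly $x_a>0$. If $x_b=0$, the entry $b$ of $x^\top P-x^\top$ would
exceed $\Delta$. For $\lambda>0$, put $f=\pi-\lambda x$ and
$S=\{u:f_u>0\}$. Say that an arc \emph{crosses} if exactly one of its ends
lies in $S$. By the signs of $f$ and the stationarity of $\pi$,
\begin{align*}
\sum_{(u,v)\text{ crossing}}|f_u|P(u,v)
&=\sum_{u\in S,\,v\notin S}f_uP(u,v)-\sum_{u\notin S,\,v\in S}f_uP(u,v)\\
&=\sum_{v\in S}(f^\top-f^\top P)_v
=\lambda\sum_{v\in S}(x^\top P-x^\top)_v\le\lambda\Delta .
\end{align*}
We may assume that $\pi_a/x_a\ne\pi_b/x_b$. If $\lambda$ lies strictly
between these two numbers, then $(a,b)$ crosses, and so
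$|\pi_a/x_a-\lambda|\,x_aP(a,b)\le\lambda\Delta$. Letting $\lambda$ tend
to $\pi_b/x_b$ gives the result.
\end{proof}

Let $P$ be an irreducible transition matrix with zero diagonal. Take a
partition of its states into at least two classes, and a positive vector
$\rho$. For classes $C\ne C'$ define
\[
o^\rho(C)=\sum_{a\in C}\rho_aP(a,V\setminus C),
\qquad
P^\rho(C,C')=\frac{1}{o^\rho(C)}\sum_{a\in C}\rho_aP(a,C').
\]
With zero diagonal, $P^\rho$ is an irreducible transition matrix on the
classes, and it has no more arcs than $P$. Say that a positive vector has
\emph{oscillation} at most $\gamma$ if any two of its entries in the same
class differ by a factor of at most $e^\gamma$. If the entrywise quotient
$\rho'/\rho$ has oscillation at most $\gamma$, the definitions give
\begin{equation}\label{eq:osc}
P^{\rho'}\approx_\gamma P^\rho,
\qquad
\frac{o^{\rho'}(C)}{o^\rho(C)}\approx_\gamma\frac{\rho'_a}{\rho_a}
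\quad(a\in C).
\end{equation}

Given a set $Z$ of roots, an \emph{excursion} from $z\in Z$ is the path of
the chain from $z$ until its next visit to $Z$. Let $q(z,z')$ be the
probability that it ends at $z'$, and let $p_z=1-q(z,z)$. Let $\nu_z$ be
the vector of expected numbers of visits in an excursion, counting its
first state but not its last. Thus $\nu_z$ equals $1$ at $z$, vanishes at
the other roots, and equals $P(z,\cdot)G_Z$ on $V\setminus Z$. It
satisfies
\begin{equation}\label{eq:excursion}
\|\nu_z^\top P-\nu_z^\top\|_1=2p_z,
\end{equation}
because the vector inside the norm is $q(z,\cdot)$ minus the indicator
of $z$.

In this section $\ell=\lceil\log_2n\rceil$. We label the roots by distinct
strings of $\ell$ bits, and put
\[
p_{z,j}=\sum_{z'\in Z:\ z'_j\ne z_j}q(z,z'),
\qquad\text{so that}\qquad
\max_jp_{z,j}\ge p_z/\ell .
\]
These numbers let us estimate $p_z$, which may be exponentially small,
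without a subtraction. For a fixed $c\ge1$, set
\[
\delta=\frac{n^{-c}}{40n\ell^2},
\qquad
\Theta=\frac{8n^2}{\delta},
\qquad
\kappa=16\ell nm\Theta .
\]
These three parameters stay the same in all recursive calls of
Algorithm~\ref{alg:stationary}.

\begin{algorithm}
\caption{: $\Stationary(P,Z)$.}\label{alg:stationary}
\begin{algorithmic}[1]
\Statex {\bf Input}: An irreducible transition matrix $P$ with zero
diagonal, and a nonempty set $Z$ with $\|G_Z\|_\infty\le\kappa$.
\State If $Z=\{z\}$, return a vector $\tilde\nu\approx_\delta\nu_z$.
\State Compute $\tilde p_{z,j}\approx_\delta p_{z,j}$ for all $z\in Z$ and
all $j$. Let $j(z)$ maximize $\tilde p_{z,j}$, and set
$s_z:=2\ell\,\tilde p_{z,j(z)}$.
\State Group the roots by the pair $(j(z),z_{j(z)})$. Let $Y$ be a largest
group, and set $Z':=Z\setminus Y$.
\State Compute $\tilde x\approx_\delta x:=x^0+\sum_{y\in Y}\nu_y/s_y$,
where $x^0$ is $\one^\top G_Z$ extended by zero on $Z$.
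\State Call an arc $(a,b)$ \emph{heavy} if $\tilde x_aP(a,b)\ge\Theta$.
Take as classes the connected components of the heavy arcs, ignoring
directions.
\State Set $\rho:=\tilde x$ outside $Z'$ and $\rho:=1$ on $Z'$.
\State Set $\sigma:=\Stationary(P^\rho,Z')$.
\State Return the vector with entry $\rho_a\,\sigma(C)/o^\rho(C)$ at each
$a\in C$.
\end{algorithmic}
\end{algorithm}

The essential point of the next result is (b). The new hitting times are
bounded by the same $\kappa$ as the old ones, so the conditioning does not
deteriorate from one round to the next.

\begin{proposition}\label{prop:round}
Suppose that $|Z|\ge2$ and $\|G_Z\|_\infty\le\kappa$. With high
probability, steps 2--6 of Algorithm~\ref{alg:stationary} and the
construction of $P^\rho$ take $m\,2^{O(\sqrt{\log n})}$ operations, and
the following hold.
\begin{itemize}
\item[(a)] We have $1\le|Z'|\le\big(1-\frac1{2\ell}\big)|Z|$, and each
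state of $Z'$ is a class by itself.
\item[(b)] The Green matrix of $P^\rho$ with respect to $Z'$ has
$\infty$-norm at most $\kappa$.
\item[(c)] Let $\pi'$ be the stationary distribution of $P^\rho$. There is
$\lambda>0$ such that
$\rho_a\,\pi'(C)/o^\rho(C)\approx_{9n\delta}\lambda\pi_a$ for every class
$C$ and every $a\in C$.
\end{itemize}
\end{proposition}

\begin{proof}
For $B\subseteq Z$ we have
\[
q(z,B)=P(z,B)+\sum_{u,v\notin Z}P(z,u)\,G_Z(u,v)\,P(v,B).
\]
So one product of $G_Z$ with a nonnegative vector gives $q(z,B)$ for all
$z$. Step~2 needs this for the $2\ell$ sets defined by the value of one
bit. In step~4, $x$ equals $1/s_y$ at $y\in Y$ and vanishes on $Z'$.
Outside $Z$ it is the product of a nonnegative row vector with $G_Z$.
Since $\kappa$ and $1/\delta$ are polynomial in $n$,
Theorem~\ref{thm:rapid} computes all these products within the stated
cost. The other steps take $O(m\log n)$ operations.

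There are at most $2\ell$ groups, so $|Y|\ge|Z|/(2\ell)$. All $y\in Y$
have the same index $j=j(y)$ and the same bit $y_j$, so the roots with the
other value of that bit belong to $Z'$. Hence $q(y,Z')\ge p_{y,j}$. As
$e^\delta\le2$ and $P$ is irreducible,
\begin{equation}\label{eq:escape}
0<p_y\le s_y\le4\ell\,q(y,Z')\qquad(y\in Y).
\end{equation}
In particular $Z'$ is not empty.

We compare $x$ with a vector that the algorithm does not compute. Start
one walker at each state outside $Z'$, and stop it when it reaches $Z'$.
Let $x^*$ be the vector of expected total numbers of visits, that is,
$\one^\top G_{Z'}$ extended by zero on $Z'$. Cutting the paths at their
visits to $Z$ gives
\[
x^*=x^0+\sum_{y\in Y}x^*_y\,\nu_y .
\]
The walker that starts at $y$ visits $y$ on average $1/p_y$ times before
it reaches another root, so $x^*_y\ge1/p_y$. On the other hand,
$x^*_y\,q(y,Z')$ is the expected number of walkers that stop at the end of
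an excursion from $y$, so it is at most $n$. By \eqref{eq:escape},
$1/s_y\le x^*_y\le4\ell n/s_y$. Therefore
\begin{equation}\label{eq:sandwich}
x\le x^*\le4\ell n\,x .
\end{equation}

Both vectors are nearly balanced. Each walker starts once and stops once,
so $\|{x^*}^\top P-{x^*}^\top\|_1\le2n$, and similarly
$\|{x^0}^\top P-{x^0}^\top\|_1\le2|V\setminus Z|$. By \eqref{eq:excursion}
and \eqref{eq:escape},
\[
\|x^\top P-x^\top\|_1\le2|V\setminus Z|+2|Y|\le2n .
\]
On a heavy arc we have $x^*_aP(a,b)\ge x_aP(a,b)\ge\Theta/2$. So
Lemma~\ref{lem:heavy} applies to both $x$ and $x^*$, with $\Delta=2n$.
Since $x$ vanishes exactly on $Z'$, no heavy arc has an end in $Z'$. This
completes the proof of (a), and shows that there are at least two classes.

The same lemma shows that $\pi/x$ and $\pi/x^*$ change across a heavy arc
by a factor within $4n/\Theta=\delta/(2n)$ of $1$, and hence by a factor
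of at most $e^{\delta/n}$. Two states of a class are joined by at most $n$
heavy arcs, so outside $Z'$ both quotients have oscillation at most
$\delta$. Let $\rho^*$ equal $x^*$ outside $Z'$ and $1$ on $Z'$. Since
$\tilde x\approx_\delta x$, the vector $\pi/\rho$ has oscillation at most
$3\delta$, and $\rho^*/\rho$ has oscillation at most $4\delta$.

To prove (b), sum the equations $({x^*}^\top-{x^*}^\top P)_a=1$ over the
states $a$ of a class $C$ outside $Z'$. The arcs inside $C$ cancel, and we
get
\[
o^{\rho^*}(C)-\sum_{C'}o^{\rho^*}(C')\,P^{\rho^*}(C',C)=|C|,
\]
where $C'$ runs over the classes outside $Z'$. Let $G^*$ be the Green
matrix of $P^{\rho^*}$ with respect to $Z'$. These equations say that
$o^{\rho^*}(C)=\sum_{C'}|C'|\,G^*(C',C)$. Arcs between different classes
are not heavy, so by \eqref{eq:sandwich} each of them has
$x^*_aP(a,b)\le8\ell n\Theta$. Summing over the classes outside $Z'$,
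\[
\|G^*\|_\infty\le\sum_Co^{\rho^*}(C)\le8\ell nm\Theta=\kappa/2 .
\]
By \eqref{eq:osc}, $P^\rho\approx_{4\delta}P^{\rho^*}$. Now (b) follows
from Lemma~\ref{lem:perturb}, since $e^{8n\delta}\le2$.

For (c), the stationary flow into each class equals the flow out of it, so
$o^\pi$ is a stationary vector of $P^\pi$. By \eqref{eq:osc} and
Lemma~\ref{lem:perturb}, $\pi'\approx_{6n\delta}\lambda\,o^\pi$ for some
$\lambda>0$. Divide by $o^\rho$, and use
$o^\pi(C)/o^\rho(C)\approx_{3\delta}\pi_a/\rho_a$ from \eqref{eq:osc}.
\end{proof}

\begin{theorem}\label{thm:stationary}
Fix $c\ge1$. Given any irreducible rate matrix with $n$ states and at most
$m$ arcs, one can compute with high probability a probability vector
$\tilde\pi\approx_{n^{-c}}\pi$ in $m\,2^{O(\sqrt{\log n})}$ operations.
\end{theorem}

\begin{proof}
Divide each row of the rate matrix by its sum, to get a transition matrix
$P$ with zero diagonal. Dividing the entries of a stationary vector of $P$
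by these same sums gives a stationary vector of the input. So it suffices
to approximate the former up to a scalar.

Run $\Stationary(P,V)$. The input condition holds trivially, and by
Proposition~\ref{prop:round}(b) it holds in every recursive call. By part
(a), a single root $z$ remains after at most $2\ell^2$ rounds. At that
point $\nu_z$ is stationary, by \eqref{eq:excursion}, and
Theorem~\ref{thm:rapid} computes $\tilde\nu$. This gives the cost bound.
By part (c), each round adds at most $9n\delta$ to the logarithmic error,
up to a common scalar. The final normalization at most doubles the error,
which is then at most $2(1+18n\ell^2)\delta\le n^{-c}$.
\end{proof}

Linear systems reduce to stationary distributions by adding a state at
which the chain restarts.

\begin{corollary}\label{cor:solve}
Fix $c\ge1$. Let $M$ be a nonsingular matrix of order $n$ with $m$ nonzero
entries, nonpositive off-diagonal entries and $M\one\ge0$, and let
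$b\ge0$. With high probability, one can compute
\[
\tilde x\approx_{n^{-c}}M^{-1}b
\qquad\text{and}\qquad
\tilde y^\top\approx_{n^{-c}}b^\top M^{-1}
\]
in $m\,2^{O(\sqrt{\log n})}$ operations.
\end{corollary}

\begin{proof}
We may assume that $b\ne0$. Add a state $z$, and put $w(i,j)=-M(i,j)$ for
$i\ne j$ and $w(i,z)=(M\one)_i$. Every state can reach $z$, since
otherwise $M$ would be block triangular with a singular diagonal block.

First put $w(z,j)=b_j$. The states reachable from $z$ form an irreducible
chain. Its stationary distribution $\pi$, extended by zero, satisfies
$\sum_{i\ne z}\pi_iM(i,j)=\pi_zb_j$. Thus
$(b^\top M^{-1})_i=\pi_i/\pi_z$, and Theorem~\ref{thm:stationary} gives
$\tilde y$.

Next put $w(z,j)=1$ for all $j\ne z$. The whole chain is now irreducible.
Let $\pi$ be its stationary distribution, and let
$\Pi=\diag(\pi_i)_{i\ne z}$. The reversed rates $w^*(j,i)=\pi_iw(i,j)$
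have Green matrix $G^*=(M^\top\Pi)^{-1}$ with respect to $\{z\}$, so
\[
(M^{-1}b)^\top=(\Pi b)^\top G^* .
\]
Replace $\pi$ by $\tilde\pi\approx_\gamma\pi$ in both $w^*$ and $\Pi b$.
By Lemma~\ref{lem:perturb}, each entry of the right-hand side changes by a
factor of at most $e^{(2n+3)\gamma}$. The resulting vector is computed by
the first part. In both parts, it is enough to use
Theorem~\ref{thm:stationary} with a larger fixed exponent.
\end{proof}

For an irreducible chain $P$ and a nonempty set $Z$, take
$M=(I-P)_{V\setminus Z}$. The choice $b=\one$ gives the mean time to reach
$Z$ from every state. The choice $b=P(\cdot,z)$ gives the probabilities of
entering $Z$ at a given $z\in Z$, each with small relative error however
small it is.

We now return to Kemeny's constant. By \eqref{eq:kemeny}, it remains to
estimate a trace. Like \cite{XSZKZ20}, we use Hutchinson's estimator
\cite{Hu89}. The stationary distribution supplies a diagonal scaling that
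controls its variance.

\begin{algorithm}
\caption{: $\tilde K=\Kemeny(P,\epsilon)$.}\label{alg:kemeny}
\begin{algorithmic}[1]
\Statex {\bf Input}: An irreducible transition matrix $P$ and a number
$0<\epsilon<1$.
\State Approximate $\pi$, and draw $O(\log n)$ states from the
approximation.
\State Approximate $\alpha_z$ for each state drawn. Keep the state $z$
with the smallest value $\tilde\alpha_z$.
\State With $\Pi=\diag(\pi_i)_{i\ne z}$ and
$A=\Pi^{1/2}G_{\{z\}}\Pi^{-1/2}$, approximate $g^\top Ag$ for
$O(\epsilon^{-2}\log n)$ independent uniform sign vectors $g$.
\State Split these values into $O(\log n)$ groups of equal size. Return
the median of the group means, minus $\tilde\alpha_z$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:kemeny}
Fix $c\ge1$, and let $n^{-c}\le\epsilon<1$. For every irreducible Markov
chain with $n$ states and at most $m$ arcs, Algorithm~\ref{alg:kemeny} can
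be carried out in $\epsilon^{-2}m\,2^{O(\sqrt{\log n})}$ operations so
that, with high probability,
\[
(1-\epsilon)K\le\tilde K\le(1+\epsilon)K .
\]
\end{theorem}

\begin{proof}
Let $\xi=\epsilon/(16n)$. By Theorem~\ref{thm:stationary} and
Corollary~\ref{cor:solve}, each of the following can be computed to
relative error $\xi$ in $m\,2^{O(\sqrt{\log n})}$ operations: the vector
$\pi$, the number $\alpha_z$, and the number $f^\top Af'$ for any
$f,f'\ge0$. Write each sign vector as $g=g^+-g^-$, where $g^\pm\ge0$ and
$g^++g^-=\one$. Then $g^\top Ag$ is a signed sum of four numbers of the
last kind. This proves the cost bound.

By \eqref{eq:kemeny} and Markov's inequality, the states with
$\alpha_z\le2K$ have stationary mass at least $1/2$. With high probability
one of them is drawn. The state that is kept then satisfies
\[
\alpha_z\le3K,\qquad \tr A=\tr G_{\{z\}}=K+\alpha_z\le4K .
\]

By Jensen's inequality, $P$ is a contraction for the Euclidean norm
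weighted by $\pi$. So $A^{-1}$ is the identity minus a matrix of spectral
norm at most $1$, and $f^\top A^{-1}f\ge0$ for every real vector $f$.
Substituting $f=Ag$ shows that $S=(A+A^\top)/2$ is positive semidefinite.
For a uniform sign vector $g$, the variable $g^\top Ag=g^\top Sg$ has mean
$\tr A$ and variance
\[
2\sum_{i\ne j}S(i,j)^2\le2(\tr S)^2\le32K^2 .
\]
By Chebyshev's inequality in each group and a Chernoff bound across the
groups, the median of the exact means is within $\epsilon K/2$ of $\tr A$
with high probability.

Since $A$ has nonnegative entries, the error in each computed value of
$g^\top Ag$ is at most
\[
\xi\,\one^\top A\one=\xi\,\one^\top S\one\le\xi\,n\tr S\le\epsilon K/4 .
\]
The median of the means moves by no more than this. Finally,
$|\tilde\alpha_z-\alpha_z|\le3\xi K\le\epsilon K/4$. Adding the three
errors and using \eqref{eq:kemeny} completes the proof.
\end{proof}

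\subsection{Comparison with earlier methods}

At fixed accuracy, the bounds above are within a factor $n^{o(1)}$ of the
size of the input, for every chain. For sparse chains with exponential
condition number, such as those of Example~\ref{ex:slow}, the cost is
$n^{1+o(1)}$. The general bounds for that case are $O(n^3)$ for
elimination \cite{GTH85}, $O(n^2)$ per system for exact Krylov methods
\cite{Wi86}, and at least quadratic for a direct use of
\cite{C16,C17,C18}. For well-conditioned chains, and for undirected
networks with polynomially bounded weights, the methods of
\cite{C18,XSZKZ20} remain faster by a subpolynomial factor, as does that
of \cite{ACEJS} for dense networks.

Our bounds count arithmetic operations, and we have not carried out a
bit-level analysis. We note, however, that the calls to
Theorem~\ref{thm:solver} involve only polynomial condition numbers and
polynomial accuracy. Outside these calls, the computation of the
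stationary distribution only adds, multiplies, divides and compares
nonnegative numbers. The constants are large, and no numerical experiments
are reported.

The factor $2^{O(\sqrt{\log n})}$ comes only from
Proposition~\ref{prop:shortcuts}. A construction of such shortcuts in
nearly linear time, with paths of polylogarithmic length, would make all
the bounds of this paper nearly linear. We leave this question open.

\begin{thebibliography}{99}

\bibitem{ACEJS}
A. Abiad, \'A. Carmona, A. M. Encinas, M. J. Jim\'enez, \'A. Samperio,
Approximating Kemeny's constant via spectral sparsification,
arXiv:2503.13382.

\bibitem{AJSS19}
A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford,
Perron--Frobenius theory in nearly linear time: positive eigenvectors,
M-matrices, graph kernels, and other applications, in: Proc. SODA, 2019.

\bibitem{AF}
D. Aldous, J. A. Fill,
Reversible Markov Chains and Random Walks on Graphs,
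unfinished monograph, 2002.

\bibitem{AKO11}
A. Andoni, R. Krauthgamer, K. Onak,
Streaming algorithms via precision sampling, in: Proc. FOCS, 2011.

\bibitem{BDKM24}
D. A. Bini, F. Durastante, S. Kim, B. Meini,
On Kemeny's constant and stochastic complement, arXiv:2312.13201.

\bibitem{Ch82}
S. Chaiken,
A combinatorial proof of the all minors matrix tree theorem,
SIAM J. Algebraic Discrete Methods 3 (1982) 319--329.

\bibitem{C18}
M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao,
A. Sidford,
Solving directed Laplacian systems in nearly-linear time through sparse LU
factorizations, in: Proc. FOCS, 2018.

\bibitem{C17}
M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford,
A. Vladu,
Almost-linear-time algorithms for Markov chains and new spectral
primitives for directed graphs, in: Proc. STOC, 2017.

\bibitem{C16}
M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, A. Vladu,
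Faster algorithms for computing the stationary distribution, simulating
random walks, and more, in: Proc. FOCS, 2016.

\bibitem{ES81}
S. Even, Y. Shiloach,
An on-line edge-deletion problem, J. ACM 28 (1981) 1--4.

\bibitem{FGY25}
A. Farfan, M. Ghadiri, J. Yang,
Entrywise approximate solutions for SDDM systems in almost-linear time,
preprint, 2025.

\bibitem{FO19}
O. Fischer, R. Oshman,
A distributed algorithm for directed minimum-weight spanning tree,
in: Proc. DISC, 2019.

\bibitem{FW}
M. I. Freidlin, A. D. Wentzell,
Random Perturbations of Dynamical Systems, Springer, 1984.

\bibitem{GNY26}
M. Ghadiri, H.-A. Nguyen, J. Yang,
Entrywise approximation for matrix inversion and linear systems,
in: Proc. SODA, 2026.

\bibitem{GTH85}
W. K. Grassmann, M. I. Taksar, D. P. Heyman,
Regenerative analysis and steady state distributions for Markov chains,
Oper. Res. 33 (1985) 1107--1116.

\bibitem{Hu89}
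M. F. Hutchinson,
A stochastic estimator of the trace of the influence matrix for Laplacian
smoothing splines, Comm. Statist. Simulation Comput. 18 (1989) 1059--1076.

\bibitem{KeSn60}
J. G. Kemeny, J. L. Snell, Finite Markov Chains, Van Nostrand, 1960.

\bibitem{Lo85}
L. Lov\'asz,
Computing ears and branchings in parallel, in: Proc. FOCS, 1985.

\bibitem{Me89}
C. D. Meyer,
Stochastic complementation, uncoupling Markov chains, and the theory of
nearly reducible systems, SIAM Rev. 31 (1989) 240--272.

\bibitem{OC93}
C. A. O'Cinneide,
Entrywise perturbation theory and error analysis for Markov chains,
Numer. Math. 65 (1993) 109--120.

\bibitem{Wi86}
D. H. Wiedemann,
Solving sparse linear equations over finite fields,
IEEE Trans. Inform. Theory 32 (1986) 54--62.

\bibitem{XZ24}
H. Xia, Z. Zhang,
Fast computation of Kemeny's constant for directed graphs,
arXiv:2409.05471.

\bibitem{XSZKZ20}
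W. Xu, Y. Sheng, Z. Zhang, H. Kan, Z. Zhang,
Power-law graphs have minimal scaling of Kemeny constant for random walks,
in: Proc. The Web Conference, 2020.

\end{thebibliography}

\end{document}
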